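\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,latexsym,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{notation}{Notation}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{A $(\frac{17}{20}-\epsilon)$-Approximation Algorithm for\\ Metric Perfect Fair-Triangle Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em perfect fair-triangle packing}, the $3n$ vertices of a colored, edge-weighted complete graph must be split into $n$ triangles of maximum total weight, each showing an allowed combination of colors.
Gong, Chen and Mumey introduced the two-color problem, obtained the ratio $\frac{16}{47}-\epsilon$, and asked about metric weights and about more colors.
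We achieve the ratio $\frac{17}{20}-\epsilon$ for metric weights, any fixed number of colors, and any list of allowed combinations.
The expected running time is polynomial for fixed $\epsilon>0$.
Even without colors, the best previous ratio for metric weights was $0.66835-\epsilon$.
The same algorithm achieves $\frac7{10}-\epsilon$ for nonnegative edge weights and $\frac23-\epsilon$ for arbitrary nonnegative weights on triangles.

The main tool is a rounding theorem for the perfect matching polytope of a $3$-uniform hypergraph.
It keeps each triple with nearly $\frac23$ of its fractional value, and every linear function of the result is concentrated.
It also yields the ratio $\frac23-\epsilon$ for maximum-weight perfect matchings of $3$-uniform hypergraphs, and for triangle factors of graphs, when the minimum codegree or degree exceeds the existence threshold by a linear margin.
In contrast, if fairness means containing an edge of an arbitrary given graph, then for general edge weights every fixed ratio above $\frac12$ is NP-hard.
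\\\\
\textbf{Keywords: } Triangle packing; fairness; metric weights; dependent rounding; hypergraph matching
\end{abstract}

\section{Introduction}

\subsection{Model and motivation}

The {\em maximum-weight triangle packing} problem (MWTP) asks us to divide $3n$ people into $n$ teams of three so that the pairs inside teams have the largest total weight.
In the {\em metric} case the weights are distances, and a heavy packing is one whose teams are diverse.

Gong, Chen and Mumey~\cite{GCM26} added a requirement taken from fair clustering.
Each vertex is red or blue, and no triangle may be monochromatic.
They called the result the {\em perfect fair-triangle packing} problem (PFTP) and gave a randomized $(\frac{16}{47}-\epsilon)$-approximation algorithm.
Among the directions they left open are the metric case, more than two colors, and the use of weighted $3$-set packing.

Fairness and the triangle inequality lead to a common difficulty, which concerns the vertices that a heavy partial packing leaves over.
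As noted in~\cite{GCM26}, these vertices may all have the same color, and then the packing has no fair completion.
In a metric they may also lie close together, and then the completion adds almost no weight.
Neither would happen if the leftover vertices were a random sample.
We show how to compute a heavy partial packing whose leftover vertices behave like such a sample.

\subsection{Related work}

\noindent{\bf Metric triangle packing: }
A single matching gives the ratio $\frac23$ for metric MWTP~\cite{HRT97}, and improving on it has been difficult.
Chen {\em et al.}~\cite{CCL21} reached $0.66768-\epsilon$.
Zhao and Xiao~\cite{ZX24} reached $0.66835-\epsilon$, the best ratio that we know of in the literature.

\noindent{\bf Weighted $3$-set packing (W$3$SP): }
Bounded local search gives $\frac23-\epsilon$ for unit weights~\cite{HS89}.
For general weights, Thiery and Ward~\cite{TW23} obtained $\frac1{1.786}$, Tong and Xu~\cite{TX26} obtained $\frac1{1.6908}$, and Wang, Yu and Yu~\cite{WYY26} recently obtained $\frac23-\epsilon$.
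These ratios carry over to MWTP.
They say nothing about the uncovered vertices, so they do not carry over directly to PFTP.

\noindent{\bf Fair clustering: }
The two-color notion of fairness is due to Chierichetti {\em et al.}~\cite{CKL17}.
Bercea {\em et al.}~\cite{BGK19} and Bera {\em et al.}~\cite{BCF19} bound the share of each of several colors from above and below.
For triangles and a fixed number of colors, our model includes all of these rules.

\noindent{\bf Rounding with concentration: }
Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ11} round a point of the matching polytope of a graph with concentration for linear functions, losing a factor $1-\epsilon$; see also~\cite{Ban19}.
For hypergraphs, the nibble method gives such conclusions when codegrees are small compared with degrees~\cite{EGJ20}.
Our rounding theorem assumes nothing about degrees or codegrees.

\subsection{Our results and approaches}

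All weights are nonnegative, all instances are assumed feasible, and $\epsilon>0$ is fixed.
The algorithms in items~1 and~2 always attain the stated ratio, and their expected running time is polynomial.
\begin{itemize}
\parskip=0pt
\item[1.] For any fixed number of colors and any list of allowed color combinations, metric PFTP has a $(\frac{17}{20}-\epsilon)$-approximation algorithm (Theorem~\ref{thm:main}).
The case of one color is metric MWTP.
Without the triangle inequality the ratio is $\frac7{10}-\epsilon$.
If each triangle has an arbitrary weight, the ratio is $\frac23-\epsilon$, matching the ratio of~\cite{WYY26} for W$3$SP.
\item[2.] The ratio $\frac23-\epsilon$ also holds for three dense rules that are not defined by colors (Theorem~\ref{thm:dense}).
One of them asks for a triangle factor in a graph of minimum degree at least $(\frac23+\zeta)|V|$, for fixed $\zeta>0$.
\item[3.] Some restriction on the rule is necessary.
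If a triangle is fair when it contains an edge of an arbitrary given graph, feasibility is still easy.
However, the ratio $\frac12+\epsilon$ is then NP-hard for (non-metric) $0/1$ edge weights (Theorem~\ref{thm:hard}).
\end{itemize}

Items~1 and~2 rest on Theorem~\ref{thm:round}.
It rounds a convex combination $x$ of perfect packings to a collection of disjoint triangles and edges.
A triangle $T$ is kept whole with probability about $\frac23x_T$, and each of its edges is kept alone with probability about $\frac1{30}x_T$.
This retains $\frac7{10}$ of the weight.
Concentration allows us to fill the empty places with the leftover vertices, fairly and almost independently.
In a metric, this recovers half of the missing weight, and $\frac7{10}+\frac12\cdot\frac3{10}=\frac{17}{20}$.

The rounding is a random walk whose steps are exchanges of bounded size.
The key lemma shows that the step can be chosen so that its expected effect is {\em exactly} a fixed affine function of the current solution.
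Every linear statistic is then a deterministic term plus a martingale.
If no such step exists, Farkas' lemma separates $x$ from the perfect packings.
Hence we never have to optimize over their convex hull.

Several ingredients are borrowed.
Tree-shaped exchanges are familiar from local search for set packing.
Projecting them from an unfolded graph by level sets appears in~\cite[Lemma~3]{WYY26}.
Tracking a process by its drift is in the spirit of~\cite{Wor95}, and using a failed rounding as a separation oracle is the method of~\cite{CFL00}.

Section~\ref{sec:def} fixes terminology.
Section~\ref{sec:prob} states the problem and proves item~3.
Section~\ref{sec:round} develops the rounding, which Sections~\ref{sec:alg} and~\ref{sec:dense} apply.
Section~\ref{sec:end} lists open questions.

\section{Basic definitions}\label{sec:def}

Let $V$ be a set of $3n$ vertices.
A {\em triangle} is a $3$-element subset of $V$.
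A {\em packing} is a set of disjoint triangles, and it is {\em perfect} if it covers $V$.
We write $\one_A$ for the incidence vector of a set $A$.

For a family $\F$ of triangles, $P(\F)\subseteq\mathbb{R}^{\F}$ is the convex hull of the incidence vectors of the perfect packings contained in $\F$.
It lies in
\[
Q(\F)=\Big\{x\in\mathbb{R}_{\ge0}^{\F}~:~\sum_{T\ni v}x_T=1\text{ for all }v\in V\Big\}.
\]
A {\em cut} for $x$ is a linear inequality that holds on $P(\F)$ and fails at $x$.

Each triangle $T$ has a weight $w(T)\ge0$, which we may scale to be an integer.
Put $w(x)=\sum_Tw(T)x_T$.
In the {\em edge-weighted} case, $w(T)$ is the sum of three nonnegative edge weights, and we set $w(vv)=0$.
For $0\le\beta\le\frac12$, the edge weights are {\em $\beta$-metric} if
\begin{equation}\label{eq:beta}
2\beta\,w(uv)\le w(uz)+w(zv)\qquad\text{for all }u,v,z\in V.
\end{equation}
Thus $\beta=\frac12$ is the triangle inequality, and $\beta=0$ is no restriction.

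For a measure $\mu$ on a finite set and a function $g$ on that set, $\mu(g)$ denotes $\sum_y\mu(y)g(y)$.
In particular, $\mu(1)$ is the total mass.

\section{Perfect fair-triangle packing with several colors}\label{sec:prob}

Fix a number $c$ of colors.
A {\em pattern} is a multiset of three colors.
The pattern of a triangle is the multiset of the colors of its vertices.

\begin{problem}\label{prob}
The input consists of a $c$-coloring of $V$, a set $\Pi$ of patterns, and weights $w$.
A triangle is {\em fair} if its pattern belongs to $\Pi$.
The task is to find a perfect packing of fair triangles with maximum weight.
\end{problem}

The problem of~\cite{GCM26} has $c=2$, with $\Pi$ consisting of the two mixed patterns.
Call nonnegative integers $(b_\pi)_{\pi\in\Pi}$ {\em consistent} if $b_\pi$ copies of each $\pi$ together contain every color exactly as often as $V$ does.

\begin{observation}\label{obs}
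Let $(b_\pi)$ be consistent.
A packing of fair triangles with $t_\pi\le b_\pi$ triangles of each pattern $\pi$ extends to a perfect one.
Indeed, the unused vertices have exactly the colors of $b_\pi-t_\pi$ copies of each $\pi$.
\end{observation}

One motivating example in~\cite{GCM26} is a committee that needs a member who has never worked with the candidate.
This suggests a more general rule.
Given a graph $X$ on $V$, call a triangle {\em $X$-fair} if it contains an edge of $X$.
The two-color problem is the case in which $X$ is complete bipartite.
A perfect $X$-fair packing exists exactly when $X$ has a matching of size $n$.
The next theorem shows that, unless P$=$NP, the ratio $\frac7{10}-\epsilon$ does not extend to this rule.

Its proof combines a coverage gadget in the style of Feige~\cite{Fei98} with a product of labeled acyclic digraphs.
The labeled path problem is known to have no constant ratio unless P$=$NP~\cite{CNV17}.
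We need a gap version in which one path collects all labels, so we prove that version here.

\begin{theorem}\label{thm:hard}
Consider edge-weighted instances in which $X$ has $n$ isolated vertices and a perfect matching on the other $2n$.
A maximum-weight perfect $X$-fair packing can be approximated within $\frac12$ in polynomial time.
For every fixed $\epsilon>0$, the ratio $\frac12+\epsilon$ is NP-hard, even for bipartite $X$ and $0/1$ weights.
\end{theorem}
\begin{proof}
A solution consists of an $n$-edge matching of $X$ and a bijection from the isolated vertices to its edges.
Take a heaviest such matching, and then a best bijection.
For each optimal triangle $zuv$ with $z$ isolated, assign one half of $z$ to our matching edge at $u$ and one half to our matching edge at $v$.
This fractional assignment is doubly stochastic.
So some bijection gains at least $\frac12\sum(w(zu)+w(zv))$, where the sum runs over the optimal triangles.
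Our matching has weight at least $\sum w(uv)$, and the ratio $\frac12$ follows.

For hardness, fix an integer $m>1/\epsilon$.
A label cover instance is a bipartite graph without isolated vertices, with a map $\varphi_e:\Sigma\to\Sigma$ for each edge $e=uv\in E$, where $u$ is on the left.
Values $a_u,a_v\in\Sigma$ satisfy $e$ if $\varphi_e(a_u)=a_v$.
For a suitable fixed $\Sigma$, it is NP-hard to distinguish satisfiable instances from those in which no assignment satisfies more than a $\frac1{2m^2}$ fraction of the edges~\cite{ALM98,Raz98}.

Let $Z=E\times\{0,1\}^\Sigma$.
We build an acyclic digraph $R_1$, with one source and one sink, whose arcs carry labels from $Z$.
It is a series of bundles, one for each label cover vertex.
A bundle has one parallel path for each $a\in\Sigma$.
For a left vertex $u$, this path carries the labels $(e,y)$ with $e\ni u$ and $y(\varphi_e(a))=1$, once each.
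For a right vertex $v$, it carries the labels $(e,y)$ with $e\ni v$ and $y(a)=0$.
A {\em route} is a source--sink path.
Every route has exactly $|Z|$ arcs, and a satisfying assignment gives a route containing all labels.

In the negative case, consider at most $m$ routes.
They give each label cover vertex a list of at most $m$ values.
For at least half of the edges $e=uv$, the two lists contain no satisfying pair, since otherwise random choices from the lists would satisfy too many edges.
For such an $e$, the routes miss $(e,y)$ whenever $y$ is $0$ on the image of the list of $u$ and $1$ on the list of $v$.
So they miss at least a fraction $\kappa=2^{-2m-1}$ of $Z$.

Obtain $R_{j+1}$ from $R_j$ by replacing each arc, with label $z\in Z^j$ say, by a copy of $R_1$ in which every label $z'$ is renamed $(z,z')$.
Every route of $R_j$ has $|Z|^j$ arcs.
In the positive case, some route contains all labels.
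In the negative case, let $p_j$ be the largest fraction of $Z^j$ on one route.
At most a $\frac1m$ fraction of $Z^j$ occurs more than $m$ times on a route.
Hence $p_{j+1}\le(1-\kappa)p_j+\kappa/m$, and we can fix a constant $j$ with $p_j\le2/m$.

Subdivide each arc of $R_j$ into three arcs, and keep its label only on the middle one.
Form a bipartite graph as follows.
An internal node $v$ gives two adjacent vertices $v^-$ and $v^+$.
The source gives only a plus vertex, and the sink only a minus vertex.
An arc $uv$ gives the edge $u^+v^-$, with the label of the arc if it has one.
Since the digraph is acyclic, the perfect matchings correspond to the routes.
Let $n\ge|Z|^j$ be their size.
To obtain $X$, add one isolated vertex for each label and $n-|Z|^j$ further isolated vertices.

Give weight $1$ to the pairs that join a label $z$ to an end of an edge labeled $z$, and weight $0$ to all other pairs.
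Because of the subdivision, an edge of $X$ whose ends both lie on labeled edges is itself labeled, and the labeled edges are disjoint.
So the triangle of $z$ has weight $2$ if its matching edge is labeled $z$, and weight at most $1$ otherwise.
The optimum is $2|Z|^j$ in the positive case and at most $(1+\frac2m)|Z|^j$ in the negative case.
\end{proof}

\section{A rounding algorithm with concentration}\label{sec:round}

In this section $\F$ is an arbitrary family of triangles.
Colors and weights play no role.
Fix an integer $\ell\ge2$, and put $\gamma=1-\frac1\ell$ and $K=2\cdot9^\ell$.

\subsection{Pieces and states}

\begin{definition}
A {\em piece} is a pair $(T,S)$ with $T\in\F$, $S\subseteq T$ and $|S|\ge2$.
It {\em covers} the vertices of $S$.
It is {\em whole} if $S=T$, and an {\em edge piece} otherwise.
A {\em state} is a set of pieces that covers no vertex twice.
Distinct states $A$ and $B$ are {\em neighbors} if $|A\triangle B|\le K$.
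\end{definition}

For a state $A$, let $d_A(T)$ be the number of vertices of $T$ covered by whole pieces of $A$.
With $Y=\one_A$, define the {\em drift} $D(A,x)$, a vector indexed by the pieces, by
\begin{equation}\label{eq:drift}
\begin{aligned}
D(A,x)_{(T,T)}&=\gamma\,\big(12-2d_A(T)\big)\,x_T-12\,Y_{(T,T)},\\
D(A,x)_{(T,S)}&=Y_{(T,T)}-20\,Y_{(T,S)}\qquad\text{for }|S|=2.
\end{aligned}
\end{equation}
Informally, a triangle enters at a rate that decreases with the number of its conflicts.
A whole piece leaves at rate $12$, and each of its three edges stays behind at rate $1$.
An edge piece leaves at rate $20$.

\subsection{The key lemma}

\begin{lemma}\label{lem:key}
For every state $A$ and every $x\in P(\F)$, there are numbers $r_B\ge0$, indexed by the neighbors $B$ of $A$, such that
\begin{equation}\label{eq:rates}
\sum_Br_B\,(\one_B-\one_A)=D(A,x).
\end{equation}
\end{lemma}
\begin{proof}
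The drift is affine in $x$, so we may assume that $x=\one_O$ for a perfect packing $O\subseteq\F$.
For a vertex $v$, let $o(v)$ be the triangle of $O$ containing it, and let $a(v)$ be the piece of $A$ covering it, if there is one.
We build a sparse graph on copies of these objects, cut it into small components, and turn each component into exchanges.

{\em Step 1: Copies and links.}
Make $12-2d_A(o)$ copies of each $o\in O$.
Make $20$ copies of each edge piece of $A$, all called {\em shared}.
Make $12$ copies of each whole piece of $A$.
Nine of them are {\em shared}, and each of the other three will be {\em private} to one vertex of the piece.

For each covered vertex $v$, we will link the copies of $o(v)$ to distinct copies of $a(v)$.
Only copies that are shared or private to $v$ will be used.
These are the {\em links of $v$}.
Each link is {\em free} or {\em paid}, in the following numbers.
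\begin{center}
\begin{tabular}{|l|ccc|ccc|}
\hline
 & \multicolumn{3}{c|}{$a(v)$ whole} & \multicolumn{3}{c|}{$a(v)$ edge piece}\\
\hline
$d_A(o(v))$ & 3 & 2 & 1 & 2 & 1 & 0\\
copies of $o(v)$ & 6 & 8 & 10 & 8 & 10 & 12\\
free links of $v$ & 2 & 4 & 10 & 0 & 0 & 2\\
paid links of $v$ & 4 & 4 & 0 & 8 & 10 & 10\\
\hline
\end{tabular}
\end{center}
For $d_A(o)=3,2,1,0$, the vertices of $o$ have in total $6$, $8$, $10$ and at most $6$ free links, respectively.
We can therefore choose the free links so that each copy of $o$ has at most one.

We now attach the links to the copies of the pieces, giving each such copy at most one paid link.
For an edge piece, give ten copies to each of its two vertices.
A vertex attaches its paid links to its own ten copies and its free links to the other ten.

For a whole piece, divide the shared copies into two sets $C_1,C_2$ of size four and one remaining copy.
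Call a vertex $v$ of the piece {\em loose} if $d_A(o(v))=1$.

{\em Case 1:} The piece has a loose vertex.
Make one copy private to each vertex.
A loose vertex attaches its ten free links to the nine shared copies and its private copy.
At most two vertices are not loose.
The first attaches its paid links to $C_1$ and its free links to $C_2$, and the second does the opposite.

{\em Case 2:} The piece has no loose vertex.
Choose one of its vertices $z$ uniformly at random, and make all three private copies private to $z$.
The other two vertices use $C_1$ and $C_2$ as in Case~1.
The vertex $z$ attaches its paid links to its three private copies and the remaining shared copy, and its free links to $C_1$.

In both cases, the expected number of copies private to a given vertex is $1$.

{\em Step 2: Cutting.}
The copies and links form a bipartite multigraph of maximum degree at most $3$.
Orient each free link away from its copy of a triangle of $O$, and each paid link away from its copy of a piece.
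All out-degrees are at most $1$.
By counting links, each component is a spanning tree plus at most one further link, and it has at most one node of out-degree $0$.
The private copies in Case~1 have out-degree $0$.
So in both cases:
\begin{itemize}
\item[$(*)$] The private copies of a piece that lie in one component are all private to the same vertex.
\end{itemize}

Root a spanning tree of each component, and choose $i\in\{0,\ldots,\ell-1\}$ uniformly at random.
Delete every copy of a triangle of $O$ whose depth $k$ satisfies $\lfloor k/2\rfloor\equiv i\pmod\ell$.
Each copy of a triangle of $O$ survives with probability exactly $\gamma$.
By bipartiteness, every $2\ell$-th level of each tree is deleted entirely.
So each remaining subtree has at most $2\ell-1$ levels and fewer than $3^{2\ell-1}$ nodes.
The further link joins at most two subtrees.
Thus each remaining component has at most $9^\ell$ nodes, and $(*)$ still holds.

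{\em Step 3: Exchanges.}
Consider a remaining component $\Gamma$, possibly a single node.
Let $m(o)$ and $m(a)$ count the copies of $o\in O$ and of $a\in A$ in $\Gamma$, and let $m'(a)$ count the shared copies of $a$ in $\Gamma$.
No copy of a piece was deleted, and the links of a vertex form a matching.
Hence, for each covered vertex $v$,
\begin{equation}\label{eq:mult}
\begin{aligned}
m(o(v))&\le m(a(v)),\\
m(o(v))&\le m'(a(v))\quad\text{unless $\Gamma$ contains a copy private to $v$.}
\end{aligned}
\end{equation}
For $j\ge1$, obtain $B_{\Gamma,j}$ from $A$ by three operations.
\begin{itemize}
\parskip=0pt
\item Remove every piece $a$ with $m(a)\ge j$.
\item For every whole piece $a=(T,T)$ with $m'(a)<j\le m(a)$, add $(T,T\setminus\{z\})$.
Here $z$ is the vertex that owns the private copies of $a$ in $\Gamma$, which is unique by $(*)$.
\item Add the whole piece $(o,o)$ for every $o\in O$ with $m(o)\ge j$.
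\end{itemize}
Suppose that $m(o(v))\ge j$ for a covered vertex $v$.
By the first line of~\eqref{eq:mult}, $a(v)$ is removed.
By the second line, $v$ is not in an edge piece left behind by $a(v)$.
So $B_{\Gamma,j}$ is a state, and it differs from $A$ in at most $2\cdot9^\ell=K$ pieces.

Now sum $\one_{B_{\Gamma,j}}-\one_A$ over all $\Gamma$ and $j$.
A piece that is removed and added again is counted both ways.
Each whole piece of $A$ is removed $12$ times, and each edge piece $20$ times.
For $(T,T)\in A$, the piece $(T,T\setminus\{z\})$ is added once for each copy private to $z$.
Each $o\in O$ is added once for each of its surviving copies.
The expectation of the sum is therefore exactly $D(A,\one_O)$.
We let $r_B$ be the expected number of pairs $(\Gamma,j)$ with $B_{\Gamma,j}=B$.
\end{proof}

\subsection{The random walk}

Let $x\in Q(\F)$.
A state has polynomially many neighbors, so linear programming decides whether~\eqref{eq:rates} has a nonnegative solution.
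If it has none, Farkas' lemma gives a vector $y$ with $y\cdot(\one_B-\one_A)\le0$ for all neighbors $B$ and $y\cdot D(A,x)>0$.
By Lemma~\ref{lem:key}, the inequality $y\cdot D(A,x')\le0$ in the variable $x'$ is a cut for $x$.
Taking $y$ to be a vertex solution inside the cube $\|y\|_\infty\le1$ makes its encoding length polynomial in $n$.

Suppose instead that a solution exists.
A piece in $A$ can only be removed, and any other piece can only be added.
So every solution satisfies
\begin{equation}\label{eq:abs}
\sum_{B:\,p\in A\triangle B}r_B=|D(A,x)_p|\qquad\text{for each piece }p.
\end{equation}
If $A$ has $n_3$ whole pieces and $n_2$ edge pieces, then $3n_3+2n_2\le3n$.
Since $\sum_Tx_T=n$, we get $\sum_Br_B\le12n+15n_3+20n_2\le42n$.
Hence the algorithm in Figure~\ref{fig:round} is well defined.

\begin{figure}[htb]
\begin{center}
\framebox{\begin{minipage}{0.92\textwidth}
Algorithm {\sc Round}:\\
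Input: $\F$ and a rational point $x\in Q(\F)$;
\begin{itemize}
\parskip=0pt
\item[1.] Set $A=\emptyset$, $\eta=\frac1{42n}$ and $\tau=42n\ell$.
\item[2.] Repeat $\tau$ times:
look for a nonnegative solution of~\eqref{eq:rates}.
If there is none, return a cut.
Otherwise, move to each neighbor $B$ with probability $\eta r_B$, and stay at $A$ with the remaining probability.
\item[3.] Return the current state.
\end{itemize}
\end{minipage}}
\end{center}
\caption{Rounding a point or separating it from $P(\F)$.}\label{fig:round}
\end{figure}

For a vector $a$ indexed by the pieces, put $\|a\|_x^2=\sum_{(T,S)}x_T\,a_{(T,S)}^2$.

\begin{theorem}\label{thm:round}
Fix $0<\delta\le\frac1{60}$ and let $\ell=\lceil1/\delta\rceil$.
In expected polynomial time, {\sc Round} returns a cut or a state $A$.
If $x\in P(\F)$, it always returns a state.
There are a constant $C=C(\delta)$, efficiently computable numbers $s\in[\frac23-\delta,\frac23]$ and $q\in[\frac1{30}-\delta,\frac1{30}]$, and a random vector $Y$ that equals $\one_A$ whenever a state is returned, such that:
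\begin{itemize}
\parskip=0pt
\item[(a)] $\E[Y_{(T,T)}]=s\,x_T$, and $\E[Y_{(T,S)}]=q\,x_T$ for $|S|=2$.
\item[(b)] $\mathrm{Var}(a\cdot Y)\le C\|a\|_x^2$ for every $a$.
\item[(c)] $\Pr\big[|a\cdot Y-\E[a\cdot Y]|>u\|a\|_\infty\big]\le2e^{-u^2/(Cn)}$ for every $a$ and $u>0$.
\end{itemize}
\end{theorem}
\begin{proof}
The first two claims follow from the discussion above.
We have $d_A(T)=\sum_{v\in T}\sum_{T'\ni v}(\one_A)_{(T',T')}$.
So $D(A,x)=\hat x-M\one_A$ for a vector $\hat x$ and a matrix $M$ that do not depend on $A$.
Let $Y^t$ be the incidence vector of the state after $t$ steps.
Once a cut is returned, continue the sequence by $Y^{t+1}=Y^t+\eta(\hat x-MY^t)$; this is done only in the analysis.
In all cases,
\begin{equation}\label{eq:rec}
Y^{t+1}=Y^t+\eta(\hat x-MY^t)+\xi^t,
\end{equation}
where $\xi^t$ has mean zero given the past, and $\xi^t=0$ once a cut has been returned.
Put $Y=Y^\tau$.

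{\em Means.}
By induction and $x\in Q(\F)$, the mean of $Y^t$ is $s_tx_T$ on whole pieces and $q_tx_T$ on edge pieces, where $s_0=q_0=0$ and
\[
s_{t+1}=s_t+\eta\big(12\gamma-(12+6\gamma)s_t\big),\qquad q_{t+1}=q_t+\eta(s_t-20q_t).
\]
Let $s^*=\frac{2\gamma}{2+\gamma}\in[\frac23\gamma,\frac23]$.
The differences $u_t=s^*-s_t$ and $u'_t=s^*/20-q_t$ satisfy
\[
u_{t+1}=\big(1-(12+6\gamma)\eta\big)u_t,\qquad u'_{t+1}=(1-20\eta)u'_t+\eta u_t.
\]
By induction, both lie in $[0,(1-12\eta)^t]$.
At $t=\tau$ they are at most $e^{-12\ell}\le\frac1{3\ell}$.
This proves (a) with $s=s_\tau$ and $q=q_\tau$.

{\em Fluctuations.}
Unrolling~\eqref{eq:rec} gives
\begin{equation}\label{eq:mart}
a\cdot(Y-\E[Y])=\sum_{t=0}^{\tau-1}a^t\cdot\xi^t,\qquad\text{where }a^t=(I-\eta M^{\top})^{\tau-1-t}a.
\end{equation}
The vectors $a^t$ are deterministic.
With $\bar a_v=\sum_{T\ni v}x_Ta_{(T,T)}$, we have
\[
(M^\top a)_{(T,T)}=12a_{(T,T)}-\sum_{S\subset T,\,|S|=2}a_{(T,S)}+2\gamma\sum_{v\in T}\bar a_v,
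\]
and $(M^\top a)_{(T,S)}=20a_{(T,S)}$ for $|S|=2$.
Hence $\|M^\top a\|_\infty\le21\|a\|_\infty$.
By the Cauchy--Schwarz inequality,
\[
\sum_Tx_T\Big(\sum_{v\in T}\bar a_v\Big)^2\le3\sum_v\bar a_v^2\le9\sum_Tx_Ta_{(T,T)}^2,
\]
so $\|M^\top a\|_x\le(20+\sqrt3+6)\|a\|_x\le28\|a\|_x$.
Since $\eta\tau=\ell$, it follows that $\|a^t\|_\infty\le e^{28\ell}\|a\|_\infty$ and $\|a^t\|_x\le e^{28\ell}\|a\|_x$.

A step changes at most $K$ coordinates, so $|a^t\cdot\xi^t|\le2Ke^{28\ell}\|a\|_\infty$.
Azuma's inequality, applied to~\eqref{eq:mart}, proves (c).

For (b), suppose that step $t$ is taken from a state $A$.
By the Cauchy--Schwarz inequality and~\eqref{eq:abs}, the conditional variance of $a^t\cdot\xi^t$ is at most
\[
\eta\sum_Br_B\,K\sum_{p\in A\triangle B}(a^t_p)^2=\eta K\sum_p(a^t_p)^2\,|D(A,x)_p|.
\]
Let $p$ be a piece of $T$.
Then $|D(A,x)_p|\le20$ always, and $|D(A,x)_p|\le12x_T$ if $A$ contains no piece of $T$.
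In the latter situation, \eqref{eq:drift} and~\eqref{eq:abs} show that a piece of $T$ enters with probability at most $12\eta x_T$.
So the probability that the walk ever holds a piece of $T$ is at most $12\ell x_T$.
Consequently,
\[
\E[(a^t\cdot\xi^t)^2]\le\eta K(12+240\ell)\|a^t\|_x^2.
\]
The terms of~\eqref{eq:mart} are uncorrelated, and summing over $t$ proves (b).
\end{proof}

\section{A $(\frac{17}{20}-\epsilon)$-approximation algorithm for metric PFTP}\label{sec:alg}

We treat all kinds of weights together.
Put $\rho=\frac{7+3\beta}{10}$ for $\beta$-metric edge weights, and $\rho=\frac23$ for arbitrary triangle weights.
Fix a rational $0<\delta\le\frac1{60}$, and let $s,q,C$ be as in Theorem~\ref{thm:round}.
All constants below depend only on $\delta$ and $c$.

Until Section~\ref{sec:complete}, we are given the following data.
\begin{itemize}
\parskip=0pt
\item A family $\F$ of fair triangles.
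Its members of pattern $\pi$ form $\F_\pi$.
\item Numbers $W_\pi\ge0$ with $w(T)\le W_\pi$ for all $T\in\F_\pi$.
We put $W=\sum_\pi W_\pi$.
\item A point $x\in Q(\F)$ for which each $b_\pi=\sum_{T\in\F_\pi}x_T$ is an integer.
\end{itemize}
Summing the equations of $Q(\F)$ over each color class shows that $(b_\pi)$ is consistent.
Let $w_\pi(x)=\sum_{T\in\F_\pi}w(T)x_T$.

\subsection{Recombining random triangles}

Fix a pattern $\pi$ with $b_\pi>0$.
The objects defined next depend on $\pi$, although we omit it from their names.

\begin{notation}
Fix an order of the three colors of $\pi$, and list each $T\in\F_\pi$ as $(T_1,T_2,T_3)$ in one way that agrees with this order.
For nonempty $J\subseteq\{1,2,3\}$, let $T_J=(T_i)_{i\in J}$.
Let $\mu_J$ be the distribution of $T_J$ when $T\in\F_\pi$ is drawn with probability $x_T/b_\pi$.
\end{notation}

Note that $\mu_{\{i\}}(v)\le1/b_\pi$ for every vertex $v$.

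We use a bounded function $\omega:V^3\to[0,3W_\pi]$ in place of the weight.
For edge weights, let
\[
\omega(y_1,y_2,y_3)=\sum_{i<j}\min\{w(y_iy_j),W_\pi\}.
\]
For triangle weights, let $\omega(T_1,T_2,T_3)=w(T)$ for $T\in\F_\pi$, and $\omega=0$ elsewhere.
In both cases $\omega$ equals $w$ on $\F_\pi$, and it is at most $w$ on every triangle of pattern $\pi$.

The set $\{1,2,3\}$ has five partitions $\sigma$.
Put $\lambda_\sigma=s$, $q$ or $1-s-3q$ when $\sigma$ has one, two or three blocks, respectively.
These five numbers sum to $1$, and each is at least $\frac1{60}$.
Define
\[
\Psi_\sigma=\Big(\bigotimes_{J\in\sigma}\mu_J\Big)(\omega).
\]
This is the expected value of a triple whose blocks come from independent random triangles.

\begin{lemma}\label{lem:mix}
$b_\pi\sum_\sigma\lambda_\sigma\Psi_\sigma\ge(\rho-2\delta)\,w_\pi(x)$.
\end{lemma}
\begin{proof}
Let $\Psi_1$ and $\Psi_3$ belong to the partitions with one and three blocks.
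Then $b_\pi\Psi_1=w_\pi(x)$, which settles the case of triangle weights.

For edge weights, each pair $\{i,j\}$ lies inside a block for partitions of total coefficient $s+q$.
Hence
\[
\sum_\sigma\lambda_\sigma\Psi_\sigma=(s+q)\Psi_1+(1-s-q)\Psi_3.
\]
The truncated weights $\bar w=\min\{w,W_\pi\}$ still satisfy~\eqref{eq:beta}.
Draw $T$ and $T'$ independently.
For $\{i,j,k\}=\{1,2,3\}$ we have
\[
2\beta\,\bar w(T_iT_j)\le\bar w(T_iT'_k)+\bar w(T_jT'_k).
\]
Summing over the three pairs and taking expectations gives $2\beta\Psi_1\le2\Psi_3$.
The lemma follows because $s+q\ge\frac7{10}-2\delta$.
\end{proof}

\subsection{Good states}

A state $A$ defines a measure $\nu_J$ that plays the role of $\mu_J$.
For $|J|\ge2$, it has an atom at $T_J$ for each $T\in\F_\pi$ such that $(T,\{T_i:i\in J\})\in A$.
The atom has mass $1/(sb_\pi)$ if $|J|=3$, and $1/(qb_\pi)$ if $|J|=2$.
For $J=\{i\}$, put
\[
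\nu_{\{i\}}(v)=\frac{\mu_{\{i\}}(v)}{1-s-2q}\quad\text{if $v$ is uncovered},\qquad\nu_{\{i\}}(v)=0\quad\text{otherwise}.
\]
Since $1-s-2q\ge\frac4{15}$, we have $\nu_{\{i\}}\le4\mu_{\{i\}}$.
Let $\Phi_\sigma=(\bigotimes_{J\in\sigma}\nu_J)(\omega)$.

\begin{definition}
Let $L$ and $C'$ be constants.
A pattern $\pi$ is {\em large} if $b_\pi\ge L$.
A state is {\em good} if, for every large $\pi$ and all $J$ and $\sigma$,
\[
\nu_J(1)\le1+\delta\qquad\text{and}\qquad\Phi_\sigma\ge(1-\delta)\Psi_\sigma-C'W_\pi/b_\pi.
\]
\end{definition}

\begin{lemma}\label{lem:good}
If $L$ and $C'$ are sufficiently large, then with probability at least $\frac12$, {\sc Round} returns a cut or a good state.
\end{lemma}
\begin{proof}
Write $\E'$ for an expectation in which the runs that return a cut contribute zero.
We first show that, for every fixed function $g$ on $V^J$,
\begin{equation}\label{eq:test}
\E'\big[(\nu_J(g)-\mu_J(g))^2\big]\le3600\,C\,\mu_J(g^2)/b_\pi.
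\end{equation}
The quantity $\nu_J(g)$ is an affine function of $\one_A$.
Evaluated at $Y$, this function has mean $\mu_J(g)$ by Theorem~\ref{thm:round}(a).
By part (b), it suffices to bound $\|a\|_x^2$ for its linear part $a$.
If $|J|\ge2$, then $\|a\|_x^2\le\mu_J(g^2)/(q^2b_\pi)$, and $q\ge\frac1{60}$.
If $J=\{i\}$, then $a_{(T,S)}=-\sum_{v\in S}f(v)$ with $f(v)=\mu_J(v)g(v)/(1-s-2q)$.
Each triangle has four pieces, so
\[
\|a\|_x^2\le12\sum_vf(v)^2\le192\,\mu_J(g^2)/b_\pi.
\]
This proves~\eqref{eq:test}.

To compare $\Phi_\sigma$ with $\Psi_\sigma$, replace $\nu_J$ by $\mu_J$ one block at a time, beginning with a largest block.
When $J$ is replaced, each of the at most two other factors is either $\mu_{J'}$ or a singleton measure $\nu_{J'}\le4\mu_{J'}$.
Let $\mu_{-J}$ be the product of the $\mu_{J'}$ over the other blocks.
Let $\omega_y$ be the function on $V^J$ obtained from $\omega$ by fixing the other coordinates to $y$.
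Then
\[
|\Phi_\sigma-\Psi_\sigma|\le16\sum_{J\in\sigma}\sum_y\mu_{-J}(y)\,\big|\nu_J(\omega_y)-\mu_J(\omega_y)\big|.
\]
Using~\eqref{eq:test}, the bound $\omega^2\le3W_\pi\omega$, and the concavity of the square root, we obtain
\begin{equation}\label{eq:phi}
\E'\big[|\Phi_\sigma-\Psi_\sigma|\big]\le48\sqrt{10800\,C\,W_\pi\Psi_\sigma/b_\pi}.
\end{equation}

Goodness consists of at most $12|\Pi|$ conditions.
It suffices to show, for each of them, that a state violating it is returned with probability at most $1/(24|\Pi|)$.
For the conditions on $\nu_J(1)$, this follows from~\eqref{eq:test} with $g=1$ and Markov's inequality, once $L$ is large.
For the others, apply Markov's inequality to~\eqref{eq:phi}.
Outside an event of the required probability, a returned state has $\Psi_\sigma-\Phi_\sigma\le C_0\sqrt{W_\pi\Psi_\sigma/b_\pi}$ for a constant $C_0$.
The right-hand side is at most $\delta\Psi_\sigma+C_0^2W_\pi/(4\delta b_\pi)$.
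\end{proof}

\subsection{Completing a state}

The algorithm in Figure~\ref{fig:complete} assembles nearly $\lambda_\sigma b_\pi$ triangles for each large $\pi$ and each $\sigma$.
Its Step~3 is well defined.
Indeed, $\sum_{\sigma\ni\{i\}}\lambda_\sigma=1-s-2q$, so the probabilities for a vertex $v$ sum to at most $\sum_{T\ni v}x_T=1$.
Step~4 forms disjoint triangles, at most $\sum_\sigma\lambda_\sigma b_\pi=b_\pi$ of each pattern $\pi$.
So Step~5 is always possible.

\begin{figure}[htb]
\begin{center}
\framebox{\begin{minipage}{0.92\textwidth}
Algorithm {\sc Complete}:\\
Input: $\F$, $x$ and a state $A$;
\begin{itemize}
\parskip=0pt
\item[1.] Create a bin $(\pi,\sigma,J)$ for each large $\pi$, each partition $\sigma$, and each block $J\in\sigma$.
\item[2.] For $|J|\ge2$, fill the bin with the atoms of $\nu_J$.
\item[3.] Each uncovered vertex $v$ independently enters at most one bin.
It enters $(\pi,\sigma,\{i\})$ with probability $\lambda_\sigma b_\pi\nu_{\{i\}}(v)$.
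\item[4.] For each $(\pi,\sigma)$, put $m=\lambda_\sigma b_\pi$ and $N=\lceil(1+2\delta)m\rceil$.
If each of its bins has at most $N$ members, map these bins into the positions $1,\ldots,N$ by independent uniformly random injections.
Each position up to $\lfloor m\rfloor$ that receives a member of every one of these bins forms a triangle of pattern $\pi$.
\item[5.] Extend the triangles formed to a perfect fair packing by Observation~\ref{obs}.
\end{itemize}
\end{minipage}}
\end{center}
\caption{From a state to a perfect fair packing.}\label{fig:complete}
\end{figure}

\begin{lemma}\label{lem:trial}
There is a constant $C^*$ with the following property.
Run {\sc Round}, and apply {\sc Complete} if it returns a state.
With probability at least $\frac1{6n}$, the result is a cut or a perfect fair packing of weight at least $(\rho-11\delta)\,w(x)-C^*W$.
\end{lemma}
\begin{proof}
Condition on a good state.
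Fix a large $\pi$ and a partition $\sigma$ with $k$ blocks, and put $\nu=\bigotimes_{J\in\sigma}\nu_J$.
Let $y$ be a triple of distinct vertices with $\nu(y)>0$.
Each block $y_J$ enters its bin with probability $m\nu_J(y_J)$, which is $1$ if $|J|\ge2$.
These events are independent, so all of them occur with probability $m^k\nu(y)$.

Condition on them as well.
A bin with $|J|\ge2$ has $m\nu_J(1)\le N$ members.
The size of any other bin is $1$ plus a sum of independent indicators of total mean at most $(1+\delta)m$.
Recall that $m\ge L/60$.
For large $L$, Chebyshev's inequality shows that no bin of $(\pi,\sigma)$ exceeds $N$, with probability at least $1-\delta$.
In that case the blocks of $y$ meet in one of the first $\lfloor m\rfloor$ positions with probability $\lfloor m\rfloor/N^k$.
So, for large $L$, the triangle $y$ is formed for $(\pi,\sigma)$ with probability at least
\[
(1-\delta)\lfloor m\rfloor(m/N)^k\nu(y)\ge(1-8\delta)\,m\,\nu(y).
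\]

A triple with a repeated vertex can have $\nu(y)>0$ only if $k=3$.
Such triples have total mass at most $3\cdot4^3/b_\pi$, and so contribute at most $576W_\pi/b_\pi$ to $\Phi_\sigma$.
The expected $\omega$-value of the triangles formed for $(\pi,\sigma)$ is thus at least
\[
(1-8\delta)\,m\,(\Phi_\sigma-576W_\pi/b_\pi)\ge(1-9\delta)\lambda_\sigma b_\pi\Psi_\sigma-\lambda_\sigma(C'+576)W_\pi.
\]

Let $\Omega$ be the total $\omega$-value of all triangles formed in Step~4.
A pattern that is not large has $w_\pi(x)\le LW_\pi$.
Summing the last bound and using Lemma~\ref{lem:mix}, we get
\[
\E[\Omega]\ge(\rho-11\delta)\,w(x)-(C'+576+L)W.
\]
Also $0\le\Omega\le3nW$.
Let $p=\Pr[\Omega\ge\E[\Omega]-W]$.
If $\E[\Omega]\le W$, then $p=1$.
Otherwise $\E[\Omega]\le\E[\Omega]-W+3nWp$, and so $p\ge\frac1{3n}$.
The final packing has weight at least $\Omega$.
The claim now follows from Lemma~\ref{lem:good}, with $C^*=C'+L+577$.
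\end{proof}

\subsection{The complete algorithm}\label{sec:complete}

It remains to find $x$ and to pay for the term $C^*W$.
We do the former with the ellipsoid method, and the latter by guessing heavy triangles.

Put $h=\lceil7C^*\rceil$.
A {\em guess} consists of a packing $H$ of fair triangles with at most $h$ triangles of each pattern, integers $0\le b_\pi\le n$, and a threshold $\theta$.
The threshold is $0$ or a power $(1+\delta)^j$, $j\ge0$, that does not exceed the total weight of all fair triangles.
There are polynomially many guesses.

Given a guess, delete the vertices of $H$.
If $H$ has $h$ triangles of pattern $\pi$, let $W_\pi$ be the least of their weights.
In this case, $\F_\pi$ consists of the triangles of pattern $\pi$ and weight at most $W_\pi$ on the remaining vertices.
Otherwise, let $W_\pi=0$ and $\F_\pi=\emptyset$.
Then $hW\le w(H)$.
Let $P^*$ be the set of $x\in P(\F)$ that satisfy
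\begin{equation}\label{eq:explicit}
\sum_{T\in\F_\pi}x_T=b_\pi\quad(\pi\in\Pi),\qquad w(x)\ge\theta.
\end{equation}

\begin{figure}[htb]
\begin{center}
\framebox{\begin{minipage}{0.92\textwidth}
Algorithm {\sc Pack}:\\
Input: A feasible instance of Problem~\ref{prob};
\begin{itemize}
\parskip=0pt
\item[1.] For each guess, record $H$ if it is perfect.
Otherwise, run the ellipsoid method for the nonemptiness of $P^*$, and answer a query $x$ as follows.
\begin{itemize}
\item[(a)] If $x$ violates a constraint of $Q(\F)$ or of~\eqref{eq:explicit}, answer with that constraint.
\item[(b)] Otherwise, repeat the trial of Lemma~\ref{lem:trial} until it gives a cut or a packing of weight at least $(\rho-11\delta)\theta-C^*W$.
In the first case, answer with the cut.
In the second case, record the union of this packing and $H$, and pass to the next guess.
\end{itemize}
\item[2.] Return the heaviest recorded packing.
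\end{itemize}
\end{minipage}}
\end{center}
\caption{The approximation algorithm for Problem~\ref{prob}.}\label{fig:pack}
\end{figure}

\begin{theorem}\label{thm:main}
Fix the number of colors and $\epsilon>0$.
On every feasible instance of Problem~\ref{prob}, {\sc Pack} (Figure~\ref{fig:pack}) with a fixed $\delta\le\min\{\frac\epsilon{12},\frac1{60}\}$ runs in expected polynomial time.
It returns a perfect fair packing whose approximation ratio is at least
\begin{itemize}
\parskip=0pt
\item $\frac{17}{20}-\epsilon$ for metric edge weights;
\item $\frac{7+3\beta}{10}-\epsilon$ for $\beta$-metric edge weights, and so $\frac7{10}-\epsilon$ for all nonnegative edge weights;
\item $\frac23-\epsilon$ for arbitrary nonnegative triangle weights.
\end{itemize}
\end{theorem}
\begin{proof}
The set $P^*$ is a $0/1$ polytope intersected with~\eqref{eq:explicit}, so it is defined by inequalities of polynomial encoding length.
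Given a separation oracle for such a polytope, the ellipsoid method finds a point of it or proves it empty in oracle-polynomial time~\cite[Chapter~6]{GLS88}.
We answer a repeated query as before, and we treat a point output by the method as one more query.
Every answer is a valid separating inequality of polynomial length.
So after polynomially many queries, we either record a packing or learn that $P^*$ is empty.
By Lemma~\ref{lem:trial}, a query takes at most $6n$ trials in expectation.
This proves the bound on the running time.

Let $O$ be an optimal packing.
Let $H$ consist of its $h$ heaviest triangles of each pattern, or all of them if there are fewer.
If $H=O$, we are done.
Otherwise, let $(b_\pi)$ count the patterns in $O\setminus H$, and choose $\theta$ with $\theta\le w(O\setminus H)\le(1+\delta)\theta$.
For this guess, $\one_{O\setminus H}\in P^*$, so a packing is recorded.
We have $C^*W\le\frac17w(H)$ and $\rho\le\frac{17}{20}<\frac67$.
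Hence the recorded packing has weight at least
\[
w(H)+(\rho-11\delta)\theta-C^*W\ge\tfrac67w(H)+(\rho-12\delta)\,w(O\setminus H)\ge(\rho-\epsilon)\,w(O).
\]
\end{proof}

\section{Dense families of allowed triangles}\label{sec:dense}

By Theorem~\ref{thm:round}(c), the leftover vertices also inherit minimum-degree conditions.
This lets us handle rules that are not defined by colors.

\begin{theorem}\label{thm:dense}
Fix $\zeta,\epsilon>0$.
Suppose that the allowed triangles have arbitrary nonnegative weights, that they admit a perfect packing, and that one of the following holds.
\begin{itemize}
\parskip=0pt
\item[(i)] Each pair of vertices lies in at least $(\frac12+\zeta)|V|$ allowed triangles.
\item[(ii)] The allowed triangles are those of a given graph of minimum degree at least $(\frac23+\zeta)|V|$.
\item[(iii)] The allowed triangles are the $X$-fair ones, for a given graph $X$ of minimum degree at least $(\frac13+\zeta)|V|$.
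\end{itemize}
Then a perfect packing of allowed triangles with at least $\frac23-\epsilon$ times the maximum weight can be found in expected polynomial time.
\end{theorem}
\begin{proof}
We may assume that $n$ is large, since otherwise exhaustive search applies.
Call $U\subseteq V$ {\em dense} if $|U|$ is divisible by $3$, $|U|\ge|V|/4$, and the instance induced by $U$ satisfies the same condition with $\zeta/2$ in place of $\zeta$.
A dense set has a perfect packing, which can be found in polynomial time.
In case (i), existence is proved in~\cite{RRS09}, and an algorithm is given in~\cite{KKM15}.
In case (ii), existence is the Corr\'adi--Hajnal theorem~\cite{CH63}, and an algorithm is given in~\cite{KKMS10}.
In case (iii), we use the fact that a graph on $U$ of minimum degree $d$ has a matching of size $\min\{d,\lfloor|U|/2\rfloor\}$.

Guess the $h$ heaviest triangles of an optimal packing, for a constant $h$ chosen below.
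Let $W$ be the least of their weights, and let $V'$ be the set of remaining vertices.
Let $\F$ consist of the allowed triangles in $V'$ of weight at most $W$.
Run {\sc Round} on a point $x\in Q(\F)$.
If it returns a state, keep only the whole pieces, and let $U$ be the rest of $V'$.

For a fixed set $S\subseteq V$, the number $|U\cap S|$ is an affine function of $\one_A$ whose coefficients are at most $3$ in absolute value.
Evaluated at $Y$, it has mean $(1-s)|S\cap V'|$.
Apply Theorem~\ref{thm:round}(c) to $S=V$ and to the $O(n^2)$ neighborhoods that occur in the degree condition.
With probability $1-o(1)$, all these functions are within $n^{2/3}$ of their means.
Since $1-s\ge\frac13$ and $|V\setminus V'|$ is constant, $U$ is then dense if a state is returned.

By Theorem~\ref{thm:round}(b), the sum $\sum_Tw(T)Y_{(T,T)}$ has variance at most $CWw(x)$.
So with probability at least $\frac34$, it is at least
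\[
s\,w(x)-2\sqrt{CWw(x)}\ge(\tfrac23-2\delta)\,w(x)-CW/\delta.
\]
Thus, with probability at least $\frac12$, we obtain a cut or a perfect packing of $V'$ of at least this weight.
This replaces Lemma~\ref{lem:trial}, with $C^*=C/\delta$ and $h=\lceil7C^*\rceil$.
The proof of Theorem~\ref{thm:main} now applies with $P^*=\{x\in P(\F):w(x)\ge\theta\}$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Controlling the leftover vertices makes a fair completion possible, and in a metric it also halves the loss.
For triangles, this addresses the metric and multi-color directions proposed in~\cite{GCM26}.
It also improves the ratio for metric MWTP from $0.66835-\epsilon$ to $0.85-\epsilon$.

Several questions remain.
First, the degree of our polynomial running time is exponential in $1/\epsilon$, whereas the algorithm of~\cite{GCM26} takes $O(n^4)$ time.
A faster or deterministic rounding would be valuable.
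Second, we do not claim that $\frac{17}{20}$, or the constant $\frac23$ in Theorem~\ref{thm:round}, is best possible.
Third, we match the ratio of~\cite{WYY26} for W$3$SP by a direct argument, and we do not know whether every algorithm for W$3$SP can be made fair without loss.
Finally, Lemma~\ref{lem:key} is specific to triples.
An analogue for longer cycles and paths would bear on the remaining problems posed in~\cite{GCM26}.

\appendix
\section{A table of notation}

\begin{center}
\begin{tabular}{|l|l|}
\hline
$P(\F)$, $Q(\F)$ & Convex hull of the perfect packings, and its relaxation\\
$d_A(T)$ & Number of vertices of $T$ covered by whole pieces of $A$\\
$D(A,x)$ & Drift of the walk at the state $A$\\
$s$, $q$ & Factors kept for whole pieces and for edge pieces\\
$b_\pi$, $W_\pi$ & Number of triangles of pattern $\pi$, and their weight bound\\
$\mu_J$, $\nu_J$ & Measures on the positions $J$ given by $x$ and by a state\\
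$\lambda_\sigma$ & Share of triangles assembled according to the partition $\sigma$\\
$\Psi_\sigma$, $\Phi_\sigma$ & Values of $\omega$ under the products of the $\mu_J$ and of the $\nu_J$\\
\hline
\end{tabular}
\end{center}

\end{document}
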